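\documentclass[10pt]{article}
\usepackage[margin=0.8in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Logarithmic Regret of Greedy Policies in Bandits with\\ Imperfectly Observed Dynamic Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bandits with imperfect context observations, rewards are linear in hidden context vectors that are seen through a noisy linear sensor. Greedy policies are known to be efficient when the contexts are drawn afresh in every round. This work treats contexts that evolve as stable linear Gaussian systems and respond to the actions, with the dynamics, sensors, rewards and noise covariances all unknown. The benchmark is the optimal history-dependent policy of the resulting partially observed control problem. We prove that a Greedy policy, which plans as if its current estimate were true, has expected regret $O(\log T)$ for Lebesgue-almost every system, and poly-logarithmic regret with high probability. No margin, gap or closed-loop ergodicity condition is assumed. The rate is optimal: with arm-specific parameters, no policy has regret $o(\log T)$ on a set of systems of positive measure.
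\end{abstract}

\section{Introduction}

A contextual bandit ranks its arms using side information that changes from round to round. In recommendation and mobile health, this information is a noisy measurement of a state, such as interest or fatigue, that persists over time and reacts to decisions.

We study the following model. There are $N\ge2$ arms, and arm $i$ has a hidden context $x_i(t)\in\R^{d_x}$. In round $t$ the agent sees the outputs $y_i(t)\in\R^{d_y}$ of all arms, pulls an arm $a(t)$, and sees the reward of that arm only:
\begin{align}
x_i(t+1)&=F_ix_i(t)+b_iI(a(t)=i)+w_i(t),\label{eq:dyn}\\
y_i(t)&=A_ix_i(t)+\zeta_i(t),\\
r_i(t)&=x_i(t)^\top\mu_i+\psi_i(t).\label{eq:rew}
\end{align}
The noises are Gaussian. Every coefficient and every noise covariance is unknown, and $d_y<d_x$ is allowed.

Our starting point is the work of Park and Faradonbeh \cite{PF22}. They treat $F_i=0$, $b_i=0$ with a shared parameter, a case they interpret as a memoryless dynamical system, and give a poly-logarithmic regret bound for a least-squares Greedy policy. They ask about arm-specific parameters and about unknown sensing and covariance matrices. We allow both and restore the memory, which changes the nature of the problem. Without memory, conditioning on the outputs gives a fully observed linear bandit. With memory, a pull moves a hidden context and also reveals information about it. The best policy then solves a partially observed Markov decision process (POMDP), and no formula for it is known.

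For contexts that are independent over time, exploration-free learning is analyzed in \cite{BBK,KO}, and Thompson sampling under imperfect observations in \cite{PF24}. Bandits with latent linear dynamics are studied in \cite{GHS,GS,Zeng,Trella,Hwang}, and hidden Markov contexts in \cite{LS}. To our knowledge, none of these works gives logarithmic regret against the optimal history-dependent policy. Against that benchmark, the known rates for finite POMDPs include $\widetilde O(T^{2/3})$ \cite{Xiong}, and $\widetilde O(\sqrt T)$ when the observation model is known \cite{RMR}. Logarithmic regret is available for a finite set of candidate POMDPs \cite{JJN}. It is also available for finite-state restless bandits with forced exploration, either against the myopic policy \cite{Barak} or against the optimal policy under additional assumptions \cite{TL}.

We show that the optimal regret in \eqref{eq:dyn}--\eqref{eq:rew} is of order $\log T$ for almost every system, and that certainty equivalence attains it with no exploration added. The main step is to show that a parameter error $\eps$ costs only $O(\eps^2)$ per round. For linear-quadratic control, Mania, Tu and Recht \cite{MTR} derive such a bound from the Riccati equation. For memoryless bandits it follows from a margin condition. Here the optimal policy is discontinuous, its decision boundaries are not explicit, and its closed loop is not known to mix.

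Three observations get around these difficulties. First, when policies are written as functions of the innovations, the optimal value is a supremum of uniformly smooth functions of the parameter, so its curvature is finite almost everywhere. Second, an optimal policy driven by a slightly wrong filter loses only a second-order amount (Lemma~\ref{lem:drift}). Third, large Gaussian outputs make any optimal policy produce enough action patterns to identify the system. The supporting tools are classical: semiconvexity of value functions \cite{CS}, the Combes--Thomas estimate \cite{CT}, and Le Cam's estimation on nets \cite{LC}. The almost-everywhere form of the lower bound is modelled on Rissanen's \cite{Ris}.

Section~\ref{sec:2} formulates the problem and Section~\ref{sec:3} gives the policy. Section~\ref{sec:4} proves the results from a sequence of lemmas, whose proofs are in the appendices.

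We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $\Leb$ for Lebesgue measure, $I(\cdot)$ for an indicator, and $d=d_x$.

\section{Problem Formulation}\label{sec:2}

The parameter of arm $i$ is $\vartheta_i=(F_i,b_i,A_i,\mu_i,\Sigma_{x,i},\Sigma_{y,i},\gamma_i^2)$. The variables
\[
x_i(1)\sim\mathcal N(0,\Sigma_{x,i}),\quad w_i(t)\sim\mathcal N(0,\Sigma_{x,i}-F_i\Sigma_{x,i}F_i^\top),\quad \zeta_i(t)\sim\mathcal N(0,\Sigma_{y,i}),\quad\psi_i(t)\sim\mathcal N(0,\gamma_i^2)
\]
are all independent. The parameter is \emph{admissible} if these four covariances are positive definite. This covers all stable systems with nondegenerate noises, started from their uncontrolled stationary law. In the \emph{arm-specific} model, $\theta=(\vartheta_1,\dots,\vartheta_N)$. In the \emph{shared} model, $\theta$ is the common value of the $\vartheta_i$. In both, the admissible parameters form an open subset of some $\R^q$.

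An admissible parameter is \emph{regular} if, for every arm, $F$ is invertible, the matrix $H=[A^\top,\mu]^\top$ has full rank, the pairs $(A,F)$ and $(\mu^\top,F)$ are observable, and $(F,\Sigma_xA^\top)$ is controllable. Each condition fails only on the zero set of a nonzero polynomial. So the regular parameters form an open set of full measure among the admissible ones.

For fixed actions the observations are jointly Gaussian, so conditional laws are defined at every history. Consider the history just before the decision in round $t$, and let $\widehat r_i(t)$ be the conditional mean of $r_i(t)$. Let $Q^\theta_{t,T}(i)$ be the largest conditional expectation of the total reward in rounds $t,\dots,T$, over all policies that pull $i$ in round $t$. By backward induction, the policy $\pi^\theta_T$ that pulls the smallest maximizer of $Q^\theta_{t,T}$ is optimal from every history. Write $J_T(\theta)$ for its expected total reward. When $\theta$ is the true parameter, define
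\[
\Reg(T)=\sum_{t=1}^T\gap(t),\qquad \gap(t)=\max_iQ^\theta_{t,T}(i)-Q^\theta_{t,T}(a(t)).
\]
Telescoping gives $\E_\theta\Reg(T)=J_T(\theta)-\E_\theta\sum_{t\le T}r_{a(t)}(t)$. For $F_i=0$ and $b_i=0$, $\Reg(T)$ is the regret of \cite{PF22}.

\section{Reinforcement Learning Policy}\label{sec:3}

Call two parameters \emph{equivalent} if they give the same law of observations for every action sequence. They then have the same likelihood and the same optimal policies. We measure estimation error in a way that respects this. For one arm, let
\[
\Phi_1=\Cov\big(y(t-d),\dots,y(t+d),r(t)\big),\qquad \Phi_2=(Ab,AFb,\dots,AF^{d-1}b).
\]
The covariance is computed with fixed actions, and depends neither on them nor on $t>d$. Let $\Phi(\theta)$ list these quantities for all arms, and put $\Delta(\theta,\theta')=\|\Phi(\theta)-\Phi(\theta')\|$.

Fix a compact set $\Theta$ of regular parameters. Let $\Theta_n$ be a maximal subset of $\Theta$ whose points are at $\Delta$-distance at least $n^{-1/2}$ from each other. This set is finite.

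\begin{algorithm}[h]
\caption{Greedy policy for imperfectly observed dynamic contexts}\label{algo}
\begin{algorithmic}[1]
\State Pull arm $1$ in round $1$
\For{$n=1,2,4,8,\dots$}
\State Let $\widehat\theta_n$ maximize over $\Theta_n$ the likelihood of rounds $1,\dots,n$, with ties broken in a fixed order
\State In rounds $n+1,\dots,2n$, apply $\pi^{\widehat\theta_n}_{2n}$ to the observed history
\EndFor
\end{algorithmic}
\end{algorithm}

The policy is deterministic and does not use $T$. It is Greedy with respect to the estimated action values, and it ignores the uncertainty in $\widehat\theta_n$. It requires exact planning, and we make no claim about computational cost.

\section{Theoretical Performance Guarantees}\label{sec:4}

\begin{theorem}\label{thm:up}
Consider Algorithm~\ref{algo} in the shared or the arm-specific model. There are a constant $C$, depending only on $\Theta,N,d_x,d_y$, and a function $\Gamma:\Theta\to[1,\infty]$ with
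\[
\Leb\{\theta\in\Theta:\Gamma(\theta)>\lambda\}\le C/\lambda\qquad\text{for all }\lambda>0,
\]
such that the following hold for all $\theta\in\Theta$, $T\ge2$ and $0<\delta<1$.
\begin{enumerate}
\item[(a)] $\E_\theta\Reg(T)\le C\min\{\Gamma(\theta)\log T,\sqrt T\}$.
\item[(b)] With probability at least $1-\delta$, $\Reg(T)\le C\,\Gamma(\theta)\log T\,\log(T/\delta)\log^3(e/\delta)$.
\item[(c)] $\int_\Theta\E_\theta\Reg(T)\,d\theta\le C\log T$.
\end{enumerate}
\end{theorem}

In particular, $\Gamma$ is finite almost everywhere, and the Bayesian regret is logarithmic for every prior with a bounded density on $\Theta$. Knowledge of $\Theta$ can be removed.

\begin{corollary}\label{cor}
Let Algorithm~\ref{algo} use compact sets that increase slowly enough to the set of all regular parameters. The resulting policy depends only on $N,d_x,d_y$ and the choice of model, and it has $\E_\theta\Reg(T)=O(\log T)$ for almost every admissible $\theta$.
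\end{corollary}

\begin{theorem}\label{thm:low}
In the arm-specific model, let $S$ be any set of admissible parameters of positive measure. There are $c>0$ and $T_0$ such that every policy satisfies
\[
\int_S\E_\theta\Reg(T)\,d\theta\ge c\log T\qquad\text{for all }T\ge T_0.
\]
Consequently, every policy has $\limsup_T\E_\theta\Reg(T)/\log T>0$ for almost every $\theta$.
\end{theorem}

These results hold in all dimensions and for arbitrarily slow stable dynamics. Unlike in \cite{PF22}, the dependence on $N$ and the dimensions is not explicit. The memoryless case treated there lies on the boundary of the regular set.

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Cover $\Theta$ by finitely many closed cubes of a common side $2\sqrt q\,r_0$ whose concentric triples consist of regular parameters. Let $\Theta^+$ be the union of the triples. Positive constants $c,C$ depend only on $\Theta^+,N,d_x,d_y$ and may change between lines.

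List the scalar observations in order as $o_1,o_2,\dots$. Each round has $D=Nd_y+1$ of them, and $o_{tD}=r_{a(t)}(t)$. Let $\F_j$ be generated by $o_1,\dots,o_j$ and any internal randomness of the policy. For a fixed action sequence $a$, the sequence $o$ is Gaussian with mean $m=m^\theta(a)$ and covariance $K=LL^\top$, where $L=L^\theta(a)$ is lower triangular with positive diagonal. Both $m_j$ and row $j$ of $L$ involve only the actions taken before $o_j$ is seen.

Actions are functions of earlier observations. Hence, under any policy, the density of $o$ is this Gaussian density evaluated with the realized actions. It follows that the \emph{innovations} $e^\theta=L^{-1}(o-m)$ are independent standard normal variables under $\Pp_\theta$.

\begin{lemma}\label{lem:fade}
There is $\rho\in(0,1)$ such that the following hold for all $\theta\in\Theta^+$, all $a$, and all $k\le j$.
\begin{enumerate}
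\item[(i)] $|m_j|\le C$ and $|L_{jk}|+|(L^{-1})_{jk}|\le C\rho^{j-k}$. The same bounds hold for the first two derivatives in $\theta$.
\item[(ii)] Let $\bar m,\bar L$ belong to the shifted sequence $\bar a=(a(s+1),a(s+2),\dots)$, with indices starting at $sD+1$, and set $\bar L_{jk}=0$ for $k\le sD$. For $j>sD$,
\[
|m_j-\bar m_j|\le C\rho^{j-sD},\qquad |L_{jk}-\bar L_{jk}|\le C\rho^{j-sD}\rho^{j-k}.
\]
\end{enumerate}
\end{lemma}

We measure the size of the recent past by $W_j=1+\sum_{k\le j}\rho^{(j-k)/2}|o_k|$.

\begin{lemma}\label{lem:W}
For $\theta\in\Theta^+$,
\begin{equation}\label{eq:W}
\sum_{k\le j}\rho^{j-k}\big(|e^\theta_k|+\|\nabla_\theta e_k^\theta\|\big)\le CW_j,\qquad W_j\le C+C\sum_{k\le j}\rho^{(j-k)/2}|e_k^\theta|.
\end{equation}
Under $\Pp_\theta$ we have $\|W_j\|_p\le C\sqrt p$, $\|\max_{j\le TD}W_j\|_p\le C\sqrt{p+\log T}$, and $\E[W_j^2|\F_k]\le CW_k^2$ for $j\ge k$. If $\theta\in\Theta$ and $\|\theta'-\theta\|\le r_0$, then
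\begin{equation}\label{eq:mis}
e_j^{\theta'}=\beta_j+\kappa_je_j^\theta,\qquad c\le\kappa_j\le C,\qquad|\beta_j|+|\kappa_j-1|\le C\|\theta'-\theta\|W_{j-1},
\end{equation}
where $\beta_j,\kappa_j$ are $\F_{j-1}$-measurable.
\end{lemma}

A \emph{rule} chooses each $a(t)$ as a function of $e_1,\dots,e_{tD-1}$. For each $\theta$, the relation $o=m+Le$ converts rules into policies and back. Therefore
\[
J_n(\theta)=\sup_{\text{rules}}\E R_n^\theta(e,a),\qquad R_n^\theta(e,a)=\sum_{t\le n}\big(m^\theta(a)+L^\theta(a)e\big)_{tD},
\]
where $e$ is a standard normal sequence. Neither the set of rules nor the law of $e$ depends on $\theta$.

\begin{lemma}\label{lem:val}
There is a function $g$ such that the following hold on $\Theta^+$.
\begin{enumerate}
\item[(i)] For every rule, the gradient and Hessian of $\theta\mapsto\E R_n^\theta(e,a)$ have norm at most $Cn$.
\item[(ii)] Given any history through round $s$, apply a rule to the subsequent innovations. Its expected reward over the next $n$ rounds is within $CW_{sD}$ of $\E R_n^\theta(e,a)$.
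\item[(iii)] $|J_n(\theta)-ng(\theta)|\le C$ for all $n$.
\item[(iv)] At every history, $|Q^\theta_{t,T}(i)-Q^\theta_{t,T}(i')-\widehat r_i(t)+\widehat r_{i'}(t)|\le C$.
\end{enumerate}
\end{lemma}

For $\theta\in\Theta$, define
\[
\omega(\theta,r)=\sup_{\|u\|\le\min(r,r_0)}\big[g(\theta)-2g(\theta+u)+g(\theta+2u)\big],\qquad\Gamma(\theta)=1+\sup_{r>0}\frac{\omega(\theta,r)}{r^2}.
\]

\begin{lemma}\label{lem:curv}
We have $\omega(\theta,r)\le Cr$, $\int_\Theta\omega(\theta,r)\,d\theta\le Cr^2$, and $\Leb\{\Gamma>\lambda\}\le C/\lambda$.
\end{lemma}

Algorithm~\ref{algo} computes innovations with an incorrect parameter. The next lemma shows that this has only a second-order cost, at every parameter.

\begin{lemma}\label{lem:drift}
Fix $\theta'\in\Theta^+$ and a history through round $s<n$. Let $R(z,a)$ be the total reward of rounds $s+1,\dots,n$, as a function of their $\theta'$-innovations $z$ and actions $a$. Let $\pi(z)$ be the actions of $\pi_n^{\theta'}$. Suppose $e$ is a standard normal sequence and $z_j=\beta_j+\kappa_je_j$, where $\beta_j$ and $\kappa_j\in[c,C]$ are functions of $e_{<j}$. Then
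\[
\E R(e,\pi(e))-\E R(e,\pi(z))\le C\sum_j\E\big[\beta_j^2+(\kappa_j-1)^2\big].
\]
\end{lemma}

The remaining three lemmas concern estimation.

\begin{lemma}\label{lem:real}
There is $\eps_0>0$ such that, if $\theta,\theta'\in\Theta$ and $\Delta(\theta,\theta')\le\eps_0$, then $\theta'$ is equivalent to a parameter within distance $C\Delta(\theta,\theta')\le r_0$ of $\theta$. Moreover, for all $\theta,\theta'\in\Theta$ and each arm, the coefficients of the characteristic polynomials of $F$ and $F'$ differ by at most $C\|\Phi_1-\Phi_1'\|$.
\end{lemma}

\begin{lemma}\label{lem:info}
For every $B\ge1$ there are $\ell$ and $c_B>0$ with the following property. Let $\theta,\theta',\widehat\theta\in\Theta$, fix a history with $W_{sD}\le B$, and use $\pi_n^{\widehat\theta}$ in rounds $s+1,\dots,s+\ell\le n$. The conditional densities $f,f'$ of the observations of these rounds under $\theta,\theta'$ satisfy $\int\sqrt{ff'}\le\exp(-c_B\Delta(\theta,\theta')^2)$.
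\end{lemma}

\begin{lemma}\label{lem:est}
For $\theta\in\Theta$, the error $\Delta_n=\Delta(\theta,\widehat\theta_n)$ of Algorithm~\ref{algo} satisfies $\|n\Delta_n^2\|_p\le Cp^2$ for all $p\ge1$.
\end{lemma}

Consider the epoch $(n,2n]$. Fix $n\le s<2n$, condition on $\F_{sD}$, and put $l=2n-s$ and $W=W_{sD}$. Let $e$ be the true innovations after round $s$. The actions $a$ of the algorithm form a rule in $e$.

Suppose first that $\Delta_n\le\eps_0$. By Lemma~\ref{lem:real}, the algorithm follows $\pi^{\theta'}_{2n}$ for some $\theta'$ with $\|\theta'-\theta\|\le C\Delta_n\le r_0$. Apply Lemma~\ref{lem:drift} with \eqref{eq:mis}, and then Lemma~\ref{lem:val}(ii) at $\theta'$. This gives
\[
\E R_l^{\theta'}(e,a)\ge J_l(\theta')-C(1+n\Delta_n^2)W^2.
\]
Now evaluate the same rule at $\theta$, $\theta'$ and $2\theta'-\theta$. By Lemma~\ref{lem:val}(i) and (iii),
\begin{align*}
\E R_l^\theta(e,a)&\ge2\E R_l^{\theta'}(e,a)-\E R_l^{2\theta'-\theta}(e,a)-Cn\Delta_n^2\\
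&\ge2J_l(\theta')-J_l(2\theta'-\theta)-C(1+n\Delta_n^2)W^2\\
&\ge l\,g(\theta)-n\,\omega(\theta,C\Delta_n)-C(1+n\Delta_n^2)W^2.
\end{align*}
If $\Delta_n>\eps_0$, the final bound holds trivially, because $|\E R_l^\theta-lg(\theta)|\le Cn$. By Lemma~\ref{lem:val}(ii), the same lower bound applies to the actual conditional expected reward in rounds $s+1,\dots,2n$.

Let $V_s$ be the optimal conditional expected reward in rounds $s+1,\dots,T$. Lemma~\ref{lem:val} gives $|V_s-(T-s)g(\theta)|\le CW_{sD}$. Put $s'=\min(2n,T)$ and assume $s\le s'$. The gaps in rounds $s+1,\dots,s'$ have conditional expected sum $V_s-\E[\sum_{s<t\le s'}r_{a(t)}(t)+V_{s'}\,|\,\F_{sD}]$. Rounds $s'+1,\dots,2n$ earn at most $(2n-s')g(\theta)+CW$ in conditional expectation. Combining these facts, we get
\begin{equation}\label{eq:epoch}
\E\Big[\sum_{s<t\le s'}\gap(t)\,\Big|\,\F_{sD}\Big]\le n\,\omega(\theta,C\Delta_n)+C(1+n\Delta_n^2)W_{sD}^2.
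\end{equation}
In addition, $\gap(t)\le CW_{tD-1}$ by Lemma~\ref{lem:val}(iv), which covers round $1$.

Take $s=n$ in \eqref{eq:epoch}. The last term has bounded expectation by Lemmas~\ref{lem:W} and \ref{lem:est}. The first has expectation at most $C\min\{\Gamma(\theta),\sqrt n\}$. Summing over epochs proves (a).

Lemma~\ref{lem:est} and Markov's inequality give $\E_\theta\,\omega(\theta,C\Delta_n)\le C\sum_{k\ge1}k^{-4}\omega(\theta,Ck/\sqrt n)$. By Lemma~\ref{lem:curv}, the integral of this over $\Theta$ is at most $C/n$. This proves (c).

For (b) we use the Garsia--Neveu inequality \cite[Ch.~VI]{DM}. It states that if $X_t\ge0$ is adapted to $(\mathscr G_t)$ and $\E[\sum_{u\ge t}X_u|\mathscr G_t]\le\E[Y|\mathscr G_t]$ for all $t$, then $\|\sum_tX_t\|_p\le p\|Y\|_p$. By \eqref{eq:epoch} and the bound on a single gap, it applies in each epoch with $Y=C\Gamma(\theta)(1+n\Delta_n^2)\max_{j\le TD}W_j^2$. Hence $\|\Reg(T)\|_p\le C\Gamma(\theta)p^3(p+\log T)\log T$. Markov's inequality with $p=\log(e/\delta)$ finishes the proof.
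\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let the sets grow so slowly that, for the set used at a large time $n$, both $1/\eps_0$ and the constants in Lemmas~\ref{lem:real} and \ref{lem:est} are at most $n^{1/8}$. Fix a regular $\theta$ and a closed ball $\Theta'$ of regular parameters around it. The proof of Lemma~\ref{lem:est} needs only that $\theta$ and $\widehat\theta_{n/2}$ lie in the current set. Taking $p=16$ there gives $\Pp(\Delta_n>n^{-1/4})=O(n^{-6})$. By Lemma~\ref{lem:real}, both $\widehat\theta_{n/2}$ and $\widehat\theta_n$ are then equivalent to points of $\Theta'$, except with probability $O(n^{-6})$. For large $n$, so is the net point nearest to $\theta$.

The exceptional event contributes $O(1)$ to the expected regret of the epoch, since $\gap(t)\le CW_{tD-1}$. Off this event, repeat the proof of Lemma~\ref{lem:est}, summing only over net points equivalent to points of $\Theta'$. Its conclusion and \eqref{eq:epoch} then hold with constants depending only on $\Theta'$. Each large epoch therefore costs $O(\Gamma(\theta))$. Finiteness of $\Gamma(\theta)$ does not depend on the choice of compact set, and holds almost everywhere.
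\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
Obtain $\theta^\eps$ from $\theta$ by dividing $A_1$ by $1+\eps$ and $\Sigma_{y,1}$ by $(1+\eps)^2$. This only rescales the outputs of arm $1$. So $Q^{\theta^\eps}_{t,T}$ at a history equals $Q^\theta_{t,T}$ at the same history with every $y_1$ multiplied by $1+\eps$.

\begin{lemma}\label{lem:low}
Let $\theta^\circ$ be regular with distinct values $|\det F_i|$, and let $B\ge1$. There are $\ell$, $c>0$ and a neighborhood of $\theta^\circ$ such that the following holds. For $\theta$ in the neighborhood, $0<\eps\le c$, $s+\ell\le T$, any policy, and any history with $W_{sD}\le B$,
\[
\sum_{\theta'\in\{\theta,\theta^\eps\}}\E_{\theta'}\Big[\sum_{s<t\le s+\ell}\gap(t)\,\Big|\,\F_{sD}\Big]\ge c\eps^2,
\]
where each expectation uses the gaps of its own parameter.
\end{lemma}

Choose such a $\theta^\circ$ all of whose neighborhoods meet $S$ in positive measure. Take $\Theta$ to be a small ball around $\theta^\circ$, and choose $B$ with $\Pp_\theta(W_j\le B)\ge1/2$ for all $j$ and $\theta\in\Theta$. Intersect $S$ with a smaller ball on which Lemma~\ref{lem:low} holds.

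Let $\eps=c_0/\sqrt{s+1}$ with $c_0$ small. By \eqref{eq:mis}, the Kullback--Leibler divergence between the laws of the first $s$ rounds under $\theta$ and $\theta^\eps$ is at most $Cc_0^2$. By Pinsker's inequality, these laws have common mass at least $1/4$ on $\{W_{sD}\le B\}$. Hence the two unconditional expectations corresponding to Lemma~\ref{lem:low} sum to at least $c/(s+1)$.

The linear map $\theta\mapsto\theta^\eps$ tends to the identity as $\eps\to0$. For small $c_0$, the set $\{\theta\in S:\theta^\eps\in S\}$ therefore has measure at least $\Leb(S)/2$. Integrating over it and changing variables gives $\int_S\E_\theta\sum_{s<t\le s+\ell}\gap(t)\,d\theta\ge c/(s+1)$. Summing over $s=0,\ell,2\ell,\dots$ proves the first claim. If the regret were $o(\log T)$ on a set of positive measure, Egorov's theorem would make this uniform on a bounded subset of positive measure, which contradicts the first claim.
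\end{proof}

\section{Conclusion}

Greedy learning remains efficient when imperfectly observed contexts have unknown controlled dynamics and the benchmark is the optimal POMDP policy. Its regret is logarithmic for almost every system, and in the arm-specific model this order is optimal almost everywhere.

We have not determined whether $\Gamma$ is finite at every regular parameter. Where it is not, our guarantee is $O(\sqrt T)$. Other open problems are a lower bound for the shared model, explicit dependence on $N$ and the dimensions, and transition matrices that depend on the action.

\section{Appendices}

\subsection{Proof of Lemma~\ref{lem:fade}}

Since $F\Sigma_xF^\top\prec\Sigma_x$, the norm of $\Sigma_x^{-1/2}F\Sigma_x^{1/2}$ is below one, uniformly on $\Theta^+$. So $F^k$ and its first two derivatives decay exponentially in $k$. This gives both claims about $m$.

Call a family of matrices \emph{localized} if its $(j,k)$ entries and their first two derivatives decay exponentially in $|j-k|$, uniformly in the size, the actions and $\theta$. Products of localized matrices are localized. The matrix $K$ is localized, and $cI\preceq K\preceq CI$, where the lower bound comes from the sensing and reward noises.

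Let $K_j$ be the leading $j\times j$ block of $K$, and let $U=\mathrm{diag}(\exp(\eta k))_{k\le j}$. Schur's test gives $\|UK_jU^{-1}-K_j\|\le c/2$ for small $|\eta|$, so $\|UK_j^{-1}U^{-1}\|\le2/c$. Using both signs of $\eta$ and $\partial K_j^{-1}=-K_j^{-1}(\partial K_j)K_j^{-1}$, we see that $K_j^{-1}$ is localized. Part (i) follows from
\begin{equation}\label{eq:chol}
(L^{-1})_{jk}=(K_j^{-1})_{jk}\big/\sqrt{(K_j^{-1})_{jj}},\qquad L=KL^{-\top}.
\end{equation}

For (ii), we allow $\rho$ to increase finitely many times. Obtain $\widetilde K$ from $K$ by zeroing the entries that have exactly one index at most $sD$. It obeys the same bounds as $K$. By stationarity, the lower diagonal block of its Cholesky factor $\widetilde L$ is $\bar L$. We have $|K_{jk}-\widetilde K_{jk}|\le C\rho^{|j-sD|+|k-sD|}$.

The identity $K_j^{-1}-\widetilde K_j^{-1}=K_j^{-1}(\widetilde K_j-K_j)\widetilde K_j^{-1}$ and \eqref{eq:chol} bound the entries in row $j>sD$ of $L^{-1}-\widetilde L^{-1}$ by $C\rho^{j-sD}$. Earlier rows vanish. The same bound follows for $L-\widetilde L=L(\widetilde L^{-1}-L^{-1})\widetilde L$. Taking its geometric mean with the bound in (i) proves (ii).

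\subsection{Proof of Lemma~\ref{lem:W}}

Insert Lemma~\ref{lem:fade}(i) into $e=L^{-1}(o-m)$ and $o=m+Le$, and sum the geometric series. This gives \eqref{eq:W}, whose second inequality yields the two norm bounds. The conditional bound follows from $|o_j|\le CW_k+C\sum_{k<l\le j}\rho^{j-l}|e_l|$ for $j>k$.

The predictor $\widehat o_j^{\,\theta}=m_j+\sum_{k<j}L_{jk}e_k^\theta$ and its gradient are bounded by $CW_{j-1}$. So \eqref{eq:mis} holds with $\beta_j=(\widehat o_j^{\,\theta}-\widehat o_j^{\,\theta'})/L^{\theta'}_{jj}$ and $\kappa_j=L^\theta_{jj}/L^{\theta'}_{jj}$.

\subsection{Proof of Lemma~\ref{lem:val}}

Part (i) follows from Lemma~\ref{lem:fade}(i). Let $\bar e$ denote the innovations after round $s$. Lemma~\ref{lem:fade}(ii) gives, for all $e$ and $a$,
\[
|R^\theta_{s+n}(e,a)-R^\theta_s(e,a)-R^\theta_n(\bar e,\bar a)|\le C+C\sum_k\rho^{|k-sD|}|e_k|.
\]
Conditional expectations and \eqref{eq:W} give (ii). Unconditional expectations, with splitting and concatenation of rules, give $|J_{s+n}-J_s-J_n|\le C$. Thus $J_n+C$ is subadditive and $J_n-C$ is superadditive. Fekete's lemma gives (iii) with $g=\lim J_n/n$.

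For (iv), follow the pull of $i$ or of $i'$ by the same rule in $e_{tD},e_{tD+1},\dots$. The two action sequences differ only in round $t$, where the expected rewards differ by $\widehat r_i(t)-\widehat r_{i'}(t)$. For $k<tD<j$, the coefficient $L_{jk}=\Cov(o_j,e_k)$ does not depend on $a(t)$. So the innovations already observed contribute equally to all later rewards. By Lemma~\ref{lem:fade}(ii) with $s=t$, the remaining terms differ by at most $C$ in total expectation. Take suprema over rules.

\subsection{Proof of Lemma~\ref{lem:curv}}

By Lemma~\ref{lem:val}(i), on each tripled cube the function $n^{-1}\E R_n^\theta+C\|\theta\|^2$ is convex and uniformly Lipschitz. Suprema and limits preserve both properties, so $f=g+C\|\cdot\|^2$ has them too. In particular $\omega(\theta,r)\le Cr$.

Let $v$ be a subgradient of $f$ at $\theta$, and put $\widetilde f(u)=f(\theta+u)-f(\theta)-v^\top u\ge0$. Let $\|u\|\le r\le r_0$ and $h=2\sqrt q\,r$. Then $2u$ is in the convex hull of the vectors $\pm h\mathbf e_l$, where $\mathbf e_l$ are the coordinate vectors. Hence
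\[
g(\theta)-2g(\theta+u)+g(\theta+2u)\le\widetilde f(2u)-2\widetilde f(u)\le\sum_{l=1}^q\big[f(\theta+h\mathbf e_l)+f(\theta-h\mathbf e_l)-2f(\theta)\big].
\]
On each line parallel to $\mathbf e_l$, the second derivative of $f$ inside the tripled cube is a positive measure $\nu$ of mass at most $C$. The $l$th summand is at most $h\,\nu((\theta_l-h,\theta_l+h))$, whose integral over $\theta_l$ is at most $Ch^2$. By the Hardy--Littlewood maximal inequality, $\sup_hh^{-1}\nu((\theta_l-h,\theta_l+h))$ exceeds $\lambda$ on a set of length at most $C/\lambda$. Fubini's theorem gives both remaining claims.

\subsection{Proof of Lemma~\ref{lem:drift}}

Write $R(z,a)=R(0,a)+\sum_jc_j(a)z_j$, where $c_j(a)$ is the sum of $L_{kj}(a)$ over the reward indices $k\in[j,nD]$. Thus $|c_j|\le C$. Put $\delta_j=z_j-e_j$ and $\sigma_j^2=\beta_j^2+(\kappa_j-1)^2=\E[\delta_j^2|e_{<j}]$. We may assume that $\sum_j\E\sigma_j^2<\infty$. Note that $z_{\le j}$ and $e_{\le j}$ determine each other, and that
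\begin{equation}\label{eq:kl}
\mathrm{KL}\big(\mathcal N(\beta_j,\kappa_j^2)\,\|\,\mathcal N(0,1)\big)\le C\sigma_j^2.
\end{equation}

Given $z_{<j}$, complete it to $Z^u=(z_{<j},u,\widetilde e_{>j})$ with fresh standard normal variables $\widetilde e$. Averaging over $\widetilde e$ only, define
\[
v_j(u)=\E_{\widetilde e}R(Z^u,\pi(Z^u)),\qquad\bar c_j(u)=\E_{\widetilde e}\,c_j(\pi(Z^u)).
\]
After seeing $u'$, the agent could continue as if it had seen $u$. Since $\pi$ is optimal from every history,
\[
v_j(u')\ge v_j(u)+\bar c_j(u)(u'-u).
\]
Also, $\E[v_j(e_j)|e_{<j}]=v_{j-1}(z_{j-1})$, where the right side is read as $\E R(e,\pi(e))$ for the first index. Telescoping gives
\[
\E R(z,\pi(z))-\E R(e,\pi(e))=\sum_j\E[v_j(z_j)-v_j(e_j)]\ge\sum_j\E[\bar c_j(e_j)\delta_j].
\]
Because $R(e,\pi(z))=R(z,\pi(z))-\sum_jc_j(\pi(z))\delta_j$, the quantity to be bounded is at most
\begin{equation}\label{eq:two}
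\sum_j\E\big[(\bar c_j(z_j)-\bar c_j(e_j))\delta_j\big]+\sum_j\E\big[(c_j(\pi(z))-\bar c_j(z_j))\delta_j\big].
\end{equation}

For the first sum, condition on $e_{<j}$ and let $f(u)=\bar c_j(u)(\beta_j+(\kappa_j-1)u)$. Then $f(e_j)=\bar c_j(e_j)\delta_j$ and $f(z_j)=\kappa_j\bar c_j(z_j)\delta_j$. So the $j$th term is $\E f(z_j)-\E f(e_j)+O(\sigma_j^2)$. Let $p,p'$ be the densities of $z_j,e_j$. Cauchy--Schwarz and \eqref{eq:kl} give
\[
\Big|\int f(p-p')\Big|\le\Big(2\int f^2(p+p')\Big)^{1/2}\Big(\int(\sqrt p-\sqrt{p'})^2\Big)^{1/2}\le C\sigma_j^2.
\]

For the second sum, $L_{kj}(\pi(z))$ depends only on $z_{<k}$ and is bounded by $C\rho^{k-j}$. Pinsker's inequality, the chain rule for divergence, and \eqref{eq:kl} give
\[
\big|\E[c_j(\pi(z))|e_{\le j}]-\bar c_j(z_j)\big|\le C\sum_{k>j}\rho^{k-j}\Big(\sum_{j<l<k}\E[\sigma_l^2|e_{\le j}]\Big)^{1/2}.
\]
Multiply by $|\delta_j|$ and use $2xy\le x^2+y^2$. The second sum in \eqref{eq:two} is then at most
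\[
C\sum_j\sum_{k>j}\rho^{k-j}\sum_{j\le l<k}\E\sigma_l^2\le C\sum_l\E\sigma_l^2.
\]

\subsection{Proof of Lemma~\ref{lem:real}}

It suffices to treat one arm. Write $\Sigma=\Sigma_x$, and let $\approx$ mean equality up to $C\|\Phi_1-\Phi_1'\|$. We may assume this quantity is small, since otherwise the polynomial claim is trivial. Let $\mathcal O$ stack $A,AF,\dots,AF^{d-1}$, and let $\mathcal C=[F\Sigma A^\top,\dots,F^d\Sigma A^\top]$. Both have $d$th singular value at least $c$. The entries of
\[
\mathcal O\mathcal C,\qquad\mathcal OF\mathcal C,\qquad\mu^\top\mathcal C,\qquad\mathcal O\Sigma\mu
\]
are all entries of $\Phi_1$.

Put $X=\mathcal O^+\mathcal O'$, where $\mathcal O^+$ is the pseudoinverse. Then $X\mathcal C'\approx\mathcal C$, so $X$ and $X^{-1}$ are bounded. Change the state coordinates of $\theta'$ by $x\mapsto Xx$. This gives a bounded equivalent parameter with $\mathcal C'\approx\mathcal C$. The four displayed matrices now give, in turn, $\mathcal O'\approx\mathcal O$, $F'\approx F$, $\mu'\approx\mu$ and $\Sigma'\mu'\approx\Sigma\mu$. This proves the polynomial claim.

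Since $F$ is invertible, $\Sigma'A'^\top\approx\Sigma A^\top$. The covariances at lag zero then give $\Sigma_y'\approx\Sigma_y$ and $\gamma'^2\approx\gamma^2$. As $\Phi_2=\mathcal Ob$, we also have $\|b'-b\|\le C\Delta(\theta,\theta')$.

It remains to adjust $\Sigma'$. We know that $(\Sigma'-\Sigma)H'^\top\approx0$, and that $H'\approx H$ has a bounded pseudoinverse. If $\Pi$ is the orthogonal projection onto $\ker H'$, it follows that $(\Sigma'-\Sigma)(I-\Pi)\approx0$. The symmetric matrix $\widetilde\Sigma=\Sigma'-\Pi(\Sigma'-\Sigma)\Pi$ therefore satisfies $\widetilde\Sigma\approx\Sigma$ and $\widetilde\Sigma H'^\top=\Sigma'H'^\top$. Replace $\Sigma'$ by $\widetilde\Sigma$. The new parameter is within $C\Delta(\theta,\theta')$ of $\theta$, so it is admissible when $\eps_0$ is small. It is equivalent to $\theta'$, because the law of the observations involves $\Sigma$ only through $\Sigma H^\top$.

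\subsection{Proof of Lemma~\ref{lem:info}}

In this proof $C$ does not depend on $B$ or $\ell$, while $C_\ell$ may depend on both. Let $\ell>3d$, and put $\tau=s+\ell-2d$, $\Delta=\Delta(\theta,\theta')$ and $h^2=\int(\sqrt f-\sqrt{f'})^2$. Fix an arm $i$ and $k_0\in\{0,\dots,d-1\}$.

\emph{Forcing an isolated pull.} Work under $\widehat\theta$. For $Z=\sum_{l<d}v_l^\top y_i(\tau-l)$ and fixed actions,
\[
\Cov(r_i(\tau+k),Z)=\mu_i^\top F_i^k\sum_{l<d}F_i^l\Sigma_{x,i}A_i^\top v_l.
\]
By regularity, we can choose $\|v_l\|\le C$ so that this equals $1$ for $k=k_0$ and $-1$ for the other $k\in\{0,\dots,d-1\}$. Let $\varphi_j=\Cov(o_j,Z)$. It depends only on which output or reward $o_j$ records, so it is known before $o_j$ is seen. It is bounded by $C$, and by $C\rho^\ell$ when $j\le sD$.

Let $\mathcal E$ be the set of observation strings of the block with $|o_j-\lambda\varphi_j|\le1$ at every index of the block. This set is bounded, and it has measure $2^{\ell D}$ by Fubini's theorem.

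For $t\ge\tau$, the variable $Z$ is observed before the decision. So, \emph{whatever the earlier actions}, the linear part of the predictor $\widehat r_{i'}(t)$ maps $\varphi$ to $\Cov(\widehat r_{i'}(t),Z)=\Cov(r_{i'}(t),Z)$. This is zero for $i'\ne i$. By Lemma~\ref{lem:fade}, on $\mathcal E$ we have
\[
|\widehat r_{i'}(t)-\lambda\Cov(r_{i'}(t),Z)|\le CB+C\lambda\rho^\ell\le\lambda/4
\]
once $\ell$ and $\lambda$ are large. Take $\lambda/2$ above the constant in Lemma~\ref{lem:val}(iv). Then, on $\mathcal E$, round $\tau+k_0$ is the one and only round among $\tau,\dots,\tau+d-1$ in which arm $i$ is pulled.

\emph{Freezing the actions.} On some subset of $\mathcal E$ of measure at least $N^{-\ell}$, all actions of the block are constant. There $f$ and $f'$ agree with Gaussian densities $p$ and $p'$, whose means are bounded and whose covariances lie between $cI$ and $CI$. On the bounded set $\mathcal E$ we have $|\log(p/p')|\le C_\ell|\sqrt p-\sqrt{p'}|$.

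Among quadratic polynomials with unit coefficient norm, and subsets of a fixed cube with measure at least $N^{-\ell}$, the integral of the square is bounded below. This follows by compactness, since a nonzero polynomial vanishes only on a null set. Hence the coefficients of $\log(p/p')$ are at most $C_\ell h$. Consequently, the means and covariances of $p$ and $p'$ differ by at most $C_\ell h$.

\emph{Recovering $\Phi$.} The means and covariances of $p$ are
\[
m_j+\sum_{k\le sD}L_{jk}e^\theta_k,\qquad K_{jj'}-\sum_{k\le sD}L_{jk}L_{j'k}.
\]
For indices in rounds $\tau-d$ and later, the two sums and their gradients are at most $CB\rho^\ell$. Their values at $\theta$ and $\theta'$ thus differ by at most $CB\rho^\ell\Delta$. To see this, use Lemma~\ref{lem:real} if $\Delta\le\eps_0$, and the bound on the values otherwise. So on these rounds the entries of $m$ and $K$ differ by at most $\epsilon=C_\ell h+CB\rho^\ell\Delta$.

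These entries of $K$ include $\Phi_1$ of arm $i$. By Lemma~\ref{lem:real}, both $\Phi_1$ and the coefficients $\chi_0,\dots,\chi_d=1$ of the characteristic polynomial of $F_i$ differ by at most $C\epsilon$. For the frozen actions, the Cayley--Hamilton theorem gives
\[
\sum_{l=0}^d\chi_l\,\E y_i(\tau+l)=\sum_{l>k_0}\chi_lA_iF_i^{l-1-k_0}b_i.
\]
The right sides at $\theta$ and $\theta'$ therefore differ by at most $C\epsilon$. Taking $k_0=d-1,\dots,0$ gives the same bound for $A_ib_i,\dots,A_iF_i^{d-1}b_i$ in turn.

Doing this for every arm yields $\Delta\le C_\ell h+CB\rho^\ell\Delta$. Choose $\ell$ with $CB\rho^\ell\le1/2$, and use $\int\sqrt{ff'}=1-h^2/2$.

\subsection{Proof of Lemma~\ref{lem:est}}

Since $\Delta$ is bounded, we may assume that $n$ is large. Place $M=\lfloor n/(2\ell)\rfloor$ consecutive blocks of length $\ell$ in rounds $n/2+1,\dots,n$. By \eqref{eq:W}, the sum of $W$ over their starting times is at most $CM+\sum_k\alpha_k|e_k^\theta|$. The weights are deterministic, with $0\le\alpha_k\le C$ and $\sum_k\alpha_k\le CM$, where $C$ is independent of $\ell$. The exponential of this sum has expectation at most $e^{CM}$.

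So there is $B$, independent of $\ell$, for which the event $\mathcal G$ that at least half of the blocks start with $W\le B$ has probability at least $1-e^{-M}$. Take $\ell$ from Lemma~\ref{lem:info} for this $B$. Then $\|n\Delta_n^2I(\mathcal G^c)\|_p\le Cne^{-M/p}\le Cp$.

Let $\Lambda(\theta')$ be the likelihood ratio of $\theta'$ to $\theta$. Multiply its square root by $\exp(c_B\Delta(\theta,\theta')^2)$ at the end of each block that starts with $W\le B$. By Lemma~\ref{lem:info}, the result is a supermartingale along the blocks. At time $n$ this gives $\E[\sqrt{\Lambda(\theta')}I(\mathcal G)]\le\exp(-2c_1n\Delta(\theta,\theta')^2)$ for some $c_1>0$. The points $\sqrt n\,\Phi(\theta')$, $\theta'\in\Theta_n$, are $1$-separated in a fixed dimension. Therefore
\[
Y=I(\mathcal G)\sum_{\theta'\in\Theta_n}\exp\big(c_1n\Delta(\theta,\theta')^2\big)\sqrt{\Lambda(\theta')}
\]
satisfies $\E Y\le C$, and so $\|\log(1+Y)\|_p\le Cp$.

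Choose $\theta_0\in\Theta_n$ with $\Delta(\theta,\theta_0)\le n^{-1/2}$. Since $\Lambda(\widehat\theta_n)\ge\Lambda(\theta_0)$, on $\mathcal G$ we have
\[
c_1n\Delta_n^2\le\log(1+Y)-\tfrac12\log\Lambda(\theta_0).
\]
By Lemma~\ref{lem:real}, $\theta_0$ is equivalent to a parameter within $Cn^{-1/2}$ of $\theta$. In the notation of \eqref{eq:mis},
\[
-\log\Lambda(\theta_0)=\sum_{j\le nD}\Big[\frac{\beta_j^2+\kappa_j^2-1}2-\log\kappa_j\Big]+\sum_{j\le nD}\Big[\beta_j\kappa_je_j^\theta+\frac{(\kappa_j^2-1)((e_j^\theta)^2-1)}2\Big].
\]
The first sum has $L^p$ norm at most $Cp$. The second is a martingale whose increments have $L^p$ norm at most $Cp/\sqrt n$. By Burkholder's inequality, its norm is at most $Cp^2$.

\subsection{Proof of Lemma~\ref{lem:low}}

Condition on the randomness of the policy. The history enters through the conditional means and the conditional covariances $P=(P_i)$ of the $x_i(s+1)$. These means are affine in the past observations. By Lemma~\ref{lem:fade}, they are $O(B)$, and so is the part contributed by the outputs $y_1$. The covariances range over a compact set. Since gaps are nonnegative, a finite covering reduces the problem to $(\theta,P)$ near a fixed pair $(\theta^\circ,P^\circ)$.

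Let $\xi=(\xi_i)$ be the conditional means of the contexts at the decision in round $t$. For given past actions,
\[
Q^\theta_{t,T}(i)=\mu_i^\top\xi_i+U_i(\xi).
\]
Here $U_i$ is a supremum, over continuation rules, of affine functions whose slope in $\xi_j$ is
\begin{equation}\label{eq:slope}
\sum_{1\le k\le T-t}\Pp(a(t+k)=j)\,(F_j^k)^\top\mu_j.
\end{equation}
So $U_i$ is convex and $C$-Lipschitz, and the optimal rule supplies a subgradient.

\emph{Constructing a tie.} In this step, use the Kalman filter of $(\theta^\circ,P^\circ)$ with zero initial means and $b_i=0$, so that it is linear. Phase one consists of rounds $s+1,\dots,\tau_0-1$, with observations $z$ and any one of the finitely many action sequences. Let $\xi_i^-$ be the resulting prediction of $x_i(\tau_0)$. As $\tau_0-s$ grows, the covariance of $x_i(\tau_0)$ with the last $d$ outputs of arm $i$ tends to the matrix $\mathcal C$ in the proof of Lemma~\ref{lem:real}, which has rank $d$. Different arms use disjoint coordinates of $z$. We can therefore fix $\tau_0-s$ so that $z\mapsto\xi^-$ is onto for every action sequence.

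The Kalman gain $G$ for $y_1(\tau_0)$ is nonzero. By observability, there is a least $k_*<d$ with $\mu_1^\top F_1^{k_*}G\ne0$. Choose $v$ with $\mu_1^\top F_1^{k_*}Gv=1$. Phase two runs from round $\tau_0$ up to the decision in round $\tau=\tau_0+k_*$. Let all its observations equal their predictions, except that $y_1(\tau_0)$ exceeds its prediction by $\sigma v$. The predicted rewards for round $\tau_0+k$, $k\ge0$, are then
\[
M_{i,k}=\mu_i^\top F_i^k\xi_i^+,\qquad\xi_i^+=\xi_i^-+I(i=1)\sigma Gv.
\]
For an arm $i'\ne1$, choose $\sigma=\mu_{i'}^\top F_{i'}^{k_*}\xi_{i'}^--\mu_1^\top F_1^{k_*}\xi_1^-$, so that $M_{1,k_*}=M_{i',k_*}$. The map $z\mapsto\xi^+$ is onto the hyperplane defined by this tie.

No other tie $M_{i,k}=M_{j,k}$ holds on the whole hyperplane. Indeed, it would have to involve arms $1$ and $i'$. Observability would then force $F_1^{k-k_*}$ and $F_{i'}^{k-k_*}$ to be the same multiple of the identity, which the determinants exclude for $k\ne k_*$.

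Let $\delta$ be the part of the filtered mean of $x_1(\tau)$ contributed by the outputs $y_1$, and let $\phi$ be the derivative of the phase-two string in $\sigma$. By minimality of $k_*$, the reward coordinates of $\phi$ vanish, so $\phi$ involves only outputs $y_1$. Hence $\mu_1^\top\delta$ equals $\sigma$ plus a linear function of the phase-one data of arm $1$. This is a nonzero linear function of $z$, because $\sigma$ depends on the data of arm $i'$.

Fix $z$ outside the countably many hyperplanes on which another tie holds or $\mu_1^\top\delta=0$, for some $i'$ and some actions in the two phases. For each phase-one action sequence, now take $i'$ to maximize $M_{i,k_*}$ over $i\ne1$. For $k\ne k_*$, call the unique maximizer of $M_{i,k}$ the \emph{leader}. Let $\varphi$ be the phase-two string obtained when the leaders are pulled.

\emph{Action values near the tie.} Return to the actual model. Consider phase-one observations within distance $1$ of $\lambda z$. They determine the policy's actions in that phase. Follow them by a phase-two string in
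\[
\mathcal B=\{\lambda\varphi+\sigma'\phi+u:\ |\sigma'|\le\eta\lambda,\ u\perp\phi,\ \|u\|\le1\},
\]
with the leaders pulled before round $\tau$. We choose, in this order, a large integer $k_1$, a small $\eta$, a small neighborhood of $(\theta^\circ,P^\circ)$, a large $\lambda$, and a small upper bound on $\eps$.

For $k\le k_*$, the conditional means at decision $\tau_0+k$ are $\lambda(F_i^k\xi_i^++O(\eta)+o(1))$. Here $o(1)$ vanishes as the neighborhood shrinks and $\lambda\to\infty$. Lemma~\ref{lem:val}(iv) gives two facts under $\theta$.
\begin{enumerate}
\item[(1)] Pulling a non-leader in rounds $\tau_0,\dots,\tau-1$, or an arm other than $1,i'$ in round $\tau$, has gap at least $1$.
\item[(2)] The difference $\Psi=Q^\theta_{\tau,T}(1)-Q^\theta_{\tau,T}(i')$ is Lipschitz in $\sigma'$, and passes from below $-1$ to above $1$.
\end{enumerate}

Let the mean $\xi$ at decision $\tau$ lie within $O(\eta\lambda)$ of $\lambda(F_i^{k_*}\xi_i^+)_i$. Each later prediction $\widehat r_i(\tau+k)$ equals $\mu_i^\top F_i^k\xi_i$ plus a term with bounded first absolute moment. By Lemma~\ref{lem:val}(iv), the optimal continuation pulls the leader in each of the next $k_1$ rounds up to $T$ with probability $1-o(1)$, whichever arm is pulled in round $\tau$. By \eqref{eq:slope}, $U_1-U_{i'}$ has Lipschitz constant $O(\rho^{k_1})+o(1)$ on this ball.

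Passing to $\theta^\eps$ multiplies every $y_1$ by $1+\eps$, which moves only $\xi_1$, by $\eps\lambda(\delta+O(\eta)+o(1))$. So $\Psi$ changes by
\[
\eps\lambda\big(\mu_1^\top\delta+O(\rho^{k_1})+O(\eta)+o(1)\big).
\]
With our choices, this has the sign of $\mu_1^\top\delta$ and absolute value at least $3\eps$.

\emph{Conclusion.} By (2), on a subset of $\mathcal B$ of measure at least $c\eps$, the value $\Psi$ has the opposite sign to $\mu_1^\top\delta$ and $\eps\le|\Psi|\le2\eps$. Run the policy on any such string. If it departs from the leaders before round $\tau$, its first departure costs at least $1$ under $\theta$. Otherwise its action in round $\tau$ has gap at least $\eps$ under $\theta$ or under $\theta^\eps$. All these strings are bounded and $W_{sD}\le B$, so their conditional densities under both parameters are at least $c$, whatever the actions. Integrating over both phases gives the bound $c\eps^2$.

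\end{document}
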